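# SHARP BOUNDS FOR INCREMENTS OF THE EMPIRICAL PROCESS OBSERVED WITH LIMITED MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dindar's functional law for increments of the uniform empirical process at $N$ fixed points has norming $(2h\log N)^{1/2}$. Under growth conditions on $h$ and $N$, we show that its outer bound persists when the points are chosen from the data, once per dyadic range of sample sizes, by any procedure whose number of passes times its number of bits of memory is at most $N$. For sufficiently many disjoint windows, in a moderate deviation range, we determine up to absolute constants the best probability of locating a large increment. In this setting, with the memory of $N$ counters, one pass reaches the same median level as $N$ fixed windows, to second order, whereas two passes are worth $N\log N$ fixed windows. We give applications to the mode of a histogram and to kernel density estimators.

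*2020 Mathematics Subject Classification.* Primary 60F17; Secondary 62G07, 68Q17.

*Key words and phrases.* Empirical processes, functional laws, partial observation, memory lower bounds.

## 1. INTRODUCTION AND STATEMENT OF MAIN RESULTS

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. Write $F_n$ for the empirical distribution function of the first $n$ of them, and $\alpha_n(t)=n^{1/2}(F_n(t)-t)$. We study the increments
$$\xi_n(h,t;v)=\alpha_n(t+vh)-\alpha_n(t),\qquad 0\le t\le1-h,\quad 0\le v\le 1.$$
The Strassen set $\mathcal S$ consists of the absolutely continuous $f$ on $[0,1]$ with $f(0)=0$ and $\int_0^1\dot f^2\le1$. We write $d(f,\mathcal S)$ for the sup-norm distance to $\mathcal S$, and $\mathcal S^\varepsilon=\{f:d(f,\mathcal S)<\varepsilon\}$.

Let $N_n\le n$ be nondecreasing positive integers with $\log N_{2n}\sim\log N_n$, and consider the conditions

- (H1) $0<h_n<1$, $h_n\downarrow0$ and $nh_n\uparrow\infty$,
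- (H2) $nh_n/\log n\to\infty$,
- (H3) $\log N_n/\log\log n\to\infty$.

The fully observed process obeys the following law of Deheuvels and Mason [5]. See Mason [13] and Varron [16] for extensions.

**Theorem A.** *Assume (H1), (H2) and $\log(1/h_n)/\log\log n\to\infty$. Almost surely, the set $\{(2h_n\log(1/h_n))^{-1/2}\xi_n(h_n,t;\cdot):0\le t\le1-h_n\}$ converges to $\mathcal S$ in Hausdorff distance.*

Dindar [6] restricted $t$ to a deterministic design of $N_n$ points. Under (H1)–(H3) and $\lim\log N_n/\log(1/h_n)<1$, he obtained the same limit with the smaller norming $(2h_n\log N_n)^{1/2}$. His proof treats the points as $h_n$-separated and as not moving with $n$, and we read the result with these provisos.

A fixed design is the simplest way to keep about $N_n$ numbers from the sample. We ask how far it can be improved by a better use of the same memory, such as hashing, discarding unpromising windows, or reading the sample again.

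A *procedure with $p$ passes and $s\ge1$ bits* consists of a set $\Sigma$ of at most $2^s$ states, an initial state $\sigma_{1,0}$, and arbitrary measurable maps $\varphi_{r,j}:\Sigma\times[0,1]\to\Sigma$. It runs by
$$\sigma_{r,j}=\varphi_{r,j}(\sigma_{r,j-1},U_j),\qquad \sigma_{r+1,0}=\sigma_{r,n}\qquad(1\le r\le p,\ 1\le j\le n).$$
Its output is any function of $(\sigma_{1,n},\dots,\sigma_{p,n})$. By conditioning, our bounds also cover randomization independent of the sample.

The first theorem uses the condition

- (H2′) $nh_n\log N_n/(\log n)^2\to\infty$.

**Theorem 1.1.** *Assume (H1), (H2′) and (H3). For each $k$, let a procedure with $p_k$ passes and $s_k$ bits read $U_1,\dots,U_{2^k}$ and return a set $\widehat T_k\subset[0,1]$, where*
$$\#\widehat T_k\le N_{2^k},\qquad p_ks_k\le N_{2^k}.$$
*Put $T_n=\widehat T_k\cap[0,1-h_n]$ for $2^{k-1}<n\le2^k$. Almost surely, for every $\varepsilon>0$ and all large $n$,*
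$$\{(2h_n\log N_n)^{-1/2}\xi_n(h_n,t;\cdot):t\in T_n\}\subset\mathcal S^\varepsilon .$$

**Remark 1.1.** The norming cannot be reduced in general, since fixed designs are included. With unlimited memory, a single chosen point attains the larger norming of Theorem A, and $O(\log n)$ bits suffice to name such a point. The obstacle lies in finding it. Condition (H2′) follows from (H2) when $\liminf\log N_n/\log(1/h_n)>0$, and it always holds if $nh_n\ge(\log n)^2$.

For disjoint windows we obtain the exact order of the probabilities. Divide $(0,1]$ into $M\ge2$ bins $\Delta_i=((i-1)h,ih]$, where $h=1/M$. Put
$$\mu=nh,\qquad W_i=h^{-1/2}\xi_n(h,(i-1)h;1).$$
We measure memory in *registers* of $2\log_2\mu$ bits. One register can hold a bin count and a short label. Let $P_p(\lambda)$ be the supremum of $\mathbb P(W_{\hat\imath}\ge\lambda)$ over procedures with $p$ passes and $s=2N\log_2\mu$ bits that return one index $\hat\imath$. These bits may be used in any manner. Set
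$$\pi=\lambda^{-1}e^{-\lambda^2/2},\qquad x=\min\{1,N\pi\},\qquad
R_p=\begin{cases}x\log(e/x),&p=1,\\ \min\{1,p\lambda^2x\},&p\ge2.\end{cases}$$

**Theorem 1.2.** *There are absolute constants $n_0,c,C>0$ such that the following hold whenever $n\ge n_0$, $N,p\ge1$ are integers, and*
$$\mu\ge(\log n)^{11},\qquad 1\le\lambda\le\mu^{1/20}.\tag{1.1}$$

(i) *$P_p(\lambda)\le CR_p$.*

(ii) *If also $pN\lambda^2\le M$, then $P_p(\lambda)\ge cR_p$. In this case $P_p(\lambda)\ge1/2$ when $N\pi\ge C$, and also when $p\ge2$ and $pN\lambda^2\pi\ge C$.*

Solving for the best median level $\lambda_p=\sup\{\lambda:P_p(\lambda)\ge1/2\}$ gives the following.

**Corollary 1.1.** *Suppose that $\mu\ge(\log n)^{11}$, $pN\to\infty$ and $3pN\log(pN)\le M$. Then*
$$\lambda_p^2=\begin{cases}2\log N-\log\log N+O(1),&p=1,\\ 2\log(pN)+\log\log(pN)+O(1),&p\ge2.\end{cases}$$

The first line is also the expansion for the maximum over $N$ fixed bins. Thus no one-pass procedure beats a fixed design by more than $O((\log N)^{-1/2})$, which is the scale of the fluctuations of that maximum. A two-pass procedure does.

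**Remark 1.2.** The closest memory lower bounds that we know are of two kinds.

The first kind concerns the detection of a planted signal. See Shamir [15], Braverman et al. [2, 3], Lovett and Zhang [12], and Garg et al. [7]. Here nothing is planted. Lemma 2.2 adapts the method of [2, 15]. It suffices for Theorem 1.1, but loses too much for Theorem 1.2.

The second kind concerns the coin problem [4, 3]. Theorem 1.4 of [3] shows that $t$ majorities of $n$ fair bits, each answered with a small fixed error probability, require $\Omega(t\log n/p)$ bits when $p<\log n$ and $t<n^c$. Our inequality (2.4) is a form of the information bound in those papers. We combine it with Hardy's inequality to get a bound that is linear in the explained variance, however thinly that variance is spread over the bins.

The general selection-bias bound of Russo and Zou [14], applied to an $s$-bit output, has order $\sqrt s$. The order here is $\sqrt{\log s}$.

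## 2. PROOFS

### 2.1. Facts and notations

The letters $c,C$ denote positive absolute constants that may change from line to line. Intervals of indices consist of integers. We write $\mathrm I$ for mutual information and $\langle y\rangle_r=\max\{-r,\min\{r,y\}\}$. For an index interval $J$ and an interval $\Delta\subset[0,1]$, set
$$S(J,\Delta)=\sum_{j\in J}(\mathbf 1_\Delta(U_j)-|\Delta|).$$

**Fact 1.** For each $\eta>0$ there are $\gamma\in(0,1)$ and $C_\eta$ such that, if $h\le1/2$, $\Lambda\ge C_\eta$ and $mh\ge C_\eta\Lambda$, then
$$\mathbb P\big(d((2h\Lambda)^{-1/2}\xi_m(h,t;\cdot),\mathcal S)\ge\eta\big)\le e^{-(1+\gamma)\Lambda}.$$
This is the standard one-window estimate from Poissonization, strong approximation and Schilder's theorem. See [5] and [6, (2.48)–(2.53)].

**Fact 2** (negative association [10]). Let the $\Delta_i$ be disjoint. Suppose that two events are both increasing, or both decreasing, in the indicators $\mathbf 1_{\Delta_i}(U_j)$, and involve disjoint sets of indices $i$. Then they are nonpositively correlated.

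**Fact 3** (Hardy [8, Theorem 326]). For $a_k\ge0$,
$$\sum_{\ell\ge1}\ell^{-2}(a_1+\dots+a_\ell)^2\le4\sum_k a_k^2.$$

**Fact 4.** Let the $\Delta_i$ be disjoint intervals of length $h\le1/2$, and let $q$ be a probability density on $[0,1]$. Put $\operatorname{Ent}q=\int q\log q$ and $y_i=h^{-1}\int_{\Delta_i}|q-1|$. Then
$$h\sum_i\min\{y_i^2,y_i\}\le4\operatorname{Ent}q.\tag{2.1}$$
Let $\chi_i$ fix the points of $\Delta_i$ and send all other points to one extra symbol. If $E_i$ is the relative entropy of the image of $q$ under $\chi_i$ with respect to the image of the uniform law, then
$$\sum_iE_i\le9\operatorname{Ent}q.\tag{2.2}$$

*Proof.* The function $\phi(z)=z\log z-z+1$ satisfies $v^2/(2+2|v|)\le\phi(1+v)\le v^2$, and $\operatorname{Ent}q=\int\phi(q)$. Jensen's inequality for $y^2/(2+2y)$ gives (2.1). With $a_i=\int_{\Delta_i}(q-1)$,
$$E_i=\int_{\Delta_i}\phi(q)+(1-h)\,\phi\Big(1-\frac{a_i}{1-h}\Big).$$
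Since $|a_i|\le\min\{1,hy_i\}$, the last term is at most $2a_i^2\le2h\min\{y_i^2,y_i\}$. Now use (2.1). □

Fix a procedure and a partition of $(0,n]$ into blocks $J_b=(j_{b-1},j_b]$, $1\le b\le K$. List the $pK$ states $\sigma_{r,j_b}$ in the order in which they occur. Let $\mathcal F_u$ be generated by the first $u$ of them, and put $\mathcal F=\mathcal F_{pK}$. The output is $\mathcal F$-measurable.

By induction, each atom of $\mathcal F_u$ is a product set over the blocks, and step $u$ refines only the factor of the block being read. Hence *the blocks are conditionally independent given $\mathcal F_u$, and step $u$ changes the conditional law of that block alone.* This is the usual rectangle property of communication protocols; see [1].

### 2.2. Proof of Theorem 1.1

#### 2.2.1. Preliminary lemmas

Call a bounded positive function $\Psi$ of the sample *$\beta$-stable* if changing one block multiplies it by at most $e^\beta$. Define
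$$D_u=\mathbb E[\Psi\mid\mathcal F_u]/\mathbb E\Psi,\qquad \tau=\min\{u:D_u\ge2\},\qquad\min\emptyset=\infty.$$
If step $u$ reads block $b$, integrate $\Psi/\mathbb E\Psi$ over the other blocks under their conditional law given $\mathcal F_{u-1}$. Call the resulting function of block $b$ $G_u$. The rectangle property gives $D_{u-1}=\mathbb E[G_u\mid\mathcal F_{u-1}]$ and $D_u=\mathbb E[G_u\mid\mathcal F_u]$.

**Lemma 2.1.** *On $\{\tau\ge u\}$ we have $G_u\le2e^\beta$ and $D_u\le2e^\beta$. Moreover, for $v\le pK$ and $A\in\mathcal F$,*
$$\mathbb P(\tau\le v)\le\sum_{u\le v}\mathbb E[(D_u-D_{u-1})^2;\tau\ge u],$$
$$\mathbb E[\Psi;A]\le2\,\mathbb E\Psi\,\big(\mathbb P(A)+e^\beta\,\mathbb P(\tau<\infty)\big).$$

*Proof.* Stability gives $G_u\le e^\beta D_{u-1}$. The first display follows from $\mathbb P(\tau\le v)\le\mathbb E(D_{\tau\wedge v}-1)^2$. For the second, use $D_{pK}<2$ on $\{\tau=\infty\}$, and $\mathbb E[\Psi;\tau<\infty]=\mathbb E\Psi\,\mathbb E[D_\tau;\tau<\infty]$. □

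**Lemma 2.2.** *Let $\Delta_i,\chi_i$ be as in Fact 4. Let $\Psi_i$ be a $\beta$-stable function of $V_i=(\chi_i(U_j))_{j\le n}$, with stopping time $\tau_i$. Then*
$$\sum_i\mathbb P(\tau_i<\infty)\le13e^{2\beta}Kps.$$

*Proof.* On each atom of $\mathcal F_{u-1}$ contained in $\{\tau_i\ge u\}$, the function $G_u$ depends only on $V_i$ and takes values in $[0,2e^\beta]$. Pinsker's inequality therefore gives
$$\mathbb E[(D_u-D_{u-1})^2;\tau_i\ge u]\le2e^{2\beta}\big(\mathrm I(V_i;\mathcal F_u)-\mathrm I(V_i;\mathcal F_{u-1})\big).$$
Thus $\mathbb P(\tau_i<\infty)\le2e^{2\beta}\,\mathrm I(V_i;\mathcal F)$. By independence, the chain rule and (2.2),
$$\sum_i\mathrm I(V_i;\mathcal F)\le\sum_{i,j}\mathrm I(\chi_i(U_j);\mathcal F,U_{<j})\le9\sum_j\mathrm I(U_j;\mathcal F,U_{<j})\le9Kps\log2.\qquad\square$$

#### 2.2.2. First step: disjoint windows

Fix $\eta>0$. Put $n=2^k$, $N=N_n$ and $\mu=nh_n$. Use $K$ blocks of equal length, where $K$ is a power of two and $(\log n)^2\le K<2(\log n)^2$. By (H3), $K=N^{o(1)}$.

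Let $\mathcal E$ be the event that
$$|S(J,\Delta)|\le r:=C\big((\mu/\log n)^{1/2}+\log n\big)$$
for all intervals $J\subset(0,n]$ and $\Delta$ with $\#J\cdot|\Delta|\le3\mu/K$. For suitable $C$ we have $\mathbb P(\mathcal E^c)\le n^{-2}$. Indeed, Bernstein's inequality and a union bound handle intervals $\Delta$ with endpoints in $n^{-1}\mathbb Z$, and monotonicity handles the others with an error of at most 2.

For $n/2<m\le n$, put
$$b_m=(2mh_m\log N_m)^{1/2},\qquad \zeta_{m,t}(v)=b_m^{-1}S((0,m],(t,t+vh_m]).$$
The $\zeta_{m,t}$ are the normalized increments of the theorem. Since $\mu/2\le mh_m\le\mu$, condition (H2′) gives $r/b_m\to0$ uniformly in $m$.

Fix a block endpoint $m'>n/2$ and $a\in\{0,\dots,K-1\}$. The points $t_i=(i-1+a/K)h_{m'}\le1-h_{m'}$ start disjoint windows of length $h_{m'}$. Define
$$\widetilde\zeta_i(v)=b_{m'}^{-1}\sum_{j_b\le m'}\big\langle S(J_b,(t_i,t_i+vh_{m'}])\big\rangle_r,$$
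$$\Psi_i=\exp\Big\{-\frac{2\log N}{\eta}\big(2\eta-d(\widetilde\zeta_i,\mathcal S)\big)_+\Big\}.$$
On $\mathcal E$ we have $\widetilde\zeta_i=\zeta_{m',t_i}$. Each $\Psi_i$ is $\beta$-stable with $\beta=4r\log N/(\eta b_{m'})=o(\log N)$. By Fact 1,
$$\mathbb E\Psi_i\le N^{-2}+N_{m'}^{-1-\gamma}+n^{-2}\le N^{-1-\gamma+o(1)}.$$

Let $\mathcal L$ be the set of $i$ for which $[t_i,t_i+h_{m'}/K)$ meets $\widehat T_k$. It is $\mathcal F$-measurable and has at most $N$ elements. Lemmas 2.1 and 2.2 give
$$\begin{aligned}\mathbb P\big(\mathcal E,\ d(\zeta_{m',t_i},\mathcal S)\ge2\eta\text{ for some }i\in\mathcal L\big)&\le\sum_i\mathbb E[\Psi_i;i\in\mathcal L]\\&\le2N^{-1-\gamma+o(1)}(N+13e^{3\beta}KN)=N^{-\gamma+o(1)}.\end{aligned}$$
There are at most $K^2$ choices of $(m',a)$. By (H3), the total is summable in $k$. Almost surely, for large $k$, the event $\mathcal E$ holds and none of these exceptional events occurs.

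#### 2.2.3. Second step: approximation

Let $n/2<m\le n$ and $t\in T_m$. Let $m'$ be the first block endpoint with $m'\ge m$, and let $t'$ be the largest multiple of $h_{m'}/K$ not exceeding $t$. The first step gives $d(\zeta_{m',t'},\mathcal S)<2\eta$.

By (H1), $0\le h_m-h_{m'}\le2h_{m'}/K$. The difference $b_m\zeta_{m,t}(v)-b_{m'}\zeta_{m',t'}(v)$ is a signed sum of the centered counts of
$$(0,m]\times(t',t],\qquad(0,m]\times(t'+vh_{m'},t+vh_m],\qquad(m,m']\times(t',t'+vh_{m'}].$$
Each rectangle has area at most $3\mu/K$, so the difference has modulus at most $3r$ on $\mathcal E$. Since $b_m/b_{m'}\to1$ uniformly and $\mathcal S$ is bounded, $d(\zeta_{m,t},\mathcal S)<3\eta$ for large $k$. □

### 2.3. Proof of Theorem 1.2 (i)

From now on (1.1) holds, $n$ is large, and $\epsilon=2\lambda\mu^{-1/2}$.

#### 2.3.1. Preliminary lemmas

Given a partition, let $e_{i,b}$ be the supremum of $\operatorname{Var}(\mathbb E[F\mid\mathcal F])$ over functions $F$ of $(\mathbf 1_{\Delta_i}(U_j))_{j\in J_b}$ that satisfy $|F|\le2$ and change by at most $\epsilon$ when one indicator changes. The next lemma supplies the factor $\log\mu$ that converts bits into registers.

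**Lemma 2.3.** *Let $m\le n$ satisfy $mh\ge\mu^{0.8}$. For every procedure there is a partition into blocks of length at most $\mu^{0.7}/h$, having $m$ as an endpoint, such that*
$$\sum_i\sum_{j_b\le m}e_{i,b}\le C\,\frac{ps}{\log\mu}\,\epsilon^2mh.\tag{2.3}$$

*Proof.* Put $\boldsymbol\sigma_j=(\sigma_{1,j},\dots,\sigma_{p,j})$. Applying the transition maps coordinatewise defines deterministic maps $\Phi_{j,t}$ with
$$\boldsymbol\sigma_t=\Phi_{j,t}(\boldsymbol\sigma_j;U_{j+1},\dots,U_t).$$
For fixed $a,a'\in\Sigma^p$, let $Q_{j,t}(a,a')$ be the Lebesgue measure of $\{z:\Phi_{j,t}(a;z)=a'\}$, with $Q_{t,t}(a,a')=\mathbf 1_{a=a'}$. Then
$$Q_{j,t}(a,a')\ge\mathbb P(\boldsymbol\sigma_j=a,\ \boldsymbol\sigma_t=a').$$

Let $\mathcal G_{j,t}$ be generated by $\boldsymbol\sigma_0$, $\boldsymbol\sigma_t$ and the observations outside $(j,t]$. By induction on the pass, replacing $(U_{j+1},\dots,U_t)$ by $z$ leaves $\boldsymbol\sigma_0$ and $\boldsymbol\sigma_t$ unchanged exactly when $\Phi_{j,t}(\boldsymbol\sigma_j;z)=\boldsymbol\sigma_t$. Given $\mathcal G_{j,t}$, these observations are therefore uniform on that set. In particular, given $\mathcal G_{j-1,t}$, the variable $U_j$ has density
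$$q_{j,t}(z)=\frac{Q_{j,t}(\Phi_{j-1,j}(\boldsymbol\sigma_{j-1};z),\boldsymbol\sigma_t)}{Q_{j-1,t}(\boldsymbol\sigma_{j-1},\boldsymbol\sigma_t)}.$$
The product of the $q_{j,t}(U_j)$ over $j\le t$ telescopes. Hence
$$\sum_{j\le t}\mathbb E\operatorname{Ent}q_{j,t}=-\mathbb E\log Q_{0,t}(\boldsymbol\sigma_0,\boldsymbol\sigma_t)\le2ps,\tag{2.4}$$
because the middle term is at most the Shannon entropy of $(\boldsymbol\sigma_0,\boldsymbol\sigma_t)$.

Let $y_{ijt}=h^{-1}\int_{\Delta_i}|q_{j,t}-1|$, and split it as $y'=y\mathbf 1_{y\le1}$ and $y''=y-y'$. By (2.1), for every $t$,
$$h\sum_i\sum_{j\le t}\mathbb E\big[(y'_{ijt})^2+y''_{ijt}\big]\le8ps.\tag{2.5}$$

Consider any partition, a block $J_b$ with endpoint $t$, and a function $F$ admissible for $e_{i,b}$. Its Doob decomposition is
$$F-\mathbb EF=\sum_{j\in J_b}w_j(\mathbf 1_{\Delta_i}(U_j)-h),$$
where $w_j$ depends on earlier observations and $|w_j|\le\epsilon$. For $j\in J_b$, the variable $w_j$ is $\mathcal G_{j-1,t}$-measurable and $\mathcal F\subset\mathcal G_{j-1,t}$. Therefore
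$$|\mathbb E[F\mid\mathcal F]-\mathbb EF|\le\min\Big\{4,\ \epsilon h\sum_{j\in J_b}\mathbb E[y_{ijt}\mid\mathcal F]\Big\}.$$
Using $\min\{4,a+a'\}^2\le2a^2+8a'$ for $a,a'\ge0$, Jensen's inequality and (2.5), we obtain
$$\sum_ie_{i,b}\le2\epsilon^2h\,V(\#J_b,t)+64\epsilon ps,\tag{2.6}$$
where
$$V(\ell,t)=h\sum_i\mathbb E\Big(\sum_{(t-\ell)_+<j\le t}y'_{ijt}\Big)^2.$$

Fact 3 and (2.5) give $\sum_\ell\ell^{-2}V(\ell,t)\le32ps$. The sum of $1/\ell$ over $\mu^{0.6}\le\ell h\le\mu^{0.7}$ is at least $c\log\mu$. Some $\ell$ in this range therefore satisfies
$$\ell^{-1}\sum_{t\le m}V(\ell,t)\le Cmps/\log\mu.$$
For some residue class modulo $\ell$, the sum of $V(\ell,t)$ over its members $t\le m$ obeys the same bound. Cut at these points and at $m$. Cut $(m,n]$ arbitrarily into blocks of length at most $\ell$.

The block ending at $m$ has $V\le8\ell ps\le8mps\,\mu^{-0.1}$, by Cauchy–Schwarz and (2.5). There are at most $3m/\ell$ blocks in $(0,m]$, and $\epsilon m/\ell\le\epsilon^2mh\,\mu^{-0.1}$. Summing (2.6) proves (2.3). □

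Put $W_i(J)=\mu^{-1/2}S(J,\Delta_i)$. The logistic function $\psi(y)=(1+e^{-y})^{-1}$ satisfies $|\psi'|,|\psi''|\le\psi$. For an index interval $J$ and $a\in\mathbb R$, we smooth the event $\{W_i(J)\ge a\}$ by
$$\Psi_i=\psi\Big(\sum_bY_{i,b}-2\lambda a\Big),\qquad Y_{i,b}=\langle2\lambda W_i(J\cap J_b)\rangle_1.\tag{2.7}$$
This function is 2-stable. Let $\tau_i$ be its stopping time.

**Lemma 2.4.** *Take $s=2N\log_2\mu$ and the partition of Lemma 2.3. The following hold for all $J$ and $a$.*

(a) *If $m=n$, then $\sum_i\mathbb P(\tau_i<\infty)\le CpN\lambda^2$.*

(b) *If $p=1$ and $m=j_v$, then $\sum_i\mathbb P(\tau_i\le v)\le CN\lambda^2m/n$.*

*Proof.* If step $u$ reads block $b$, then $G_u=g(Y_{i,b})$, where $g$ is an $\mathcal F_{u-1}$-measurable positive mixture of translates of $\psi$. On $\{\tau_i\ge u\}$ we have $|g'|,|g''|\le g\le2e^2$ throughout $[-1,1]$. Taylor's formula reads
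$$g(y)=g(-1)+g'(-1)(y+1)+\int_{-1}^1g''(z)(y-z)_+\,dz.$$
Let $\nu$ be Lebesgue measure on $[-1,1]$ plus a unit mass at $-1$, and let $Z^z_u=\mathbb E[(Y_{i,b}-z)_+\mid\mathcal F_u]$. Then
$$(D_u-D_{u-1})^2\mathbf 1_{\tau_i\ge u}\le C\int(Z_u^z-Z_{u-1}^z)^2\,\nu(dz).$$
Sum over the steps that read block $b$ and take expectations. By orthogonality of martingale increments, the result is at most $C\int\operatorname{Var}(Z^z_{pK})\,\nu(dz)\le Ce_{i,b}$. Now apply Lemmas 2.1 and 2.3, noting that $\epsilon^2mh=4\lambda^2m/n$. □

**Lemma 2.5.** *If $\#J=\theta n$, then*
$$\mathbb Ee^{zW_i(J)}\le2e^{\theta z^2/2}\qquad(0\le z\le\lambda).\tag{2.8}$$
*If $\theta\ge1/2$, then for every $a$,*
$$\mathbb E\psi(2\lambda(W_i(J)-a))\le C\lambda^{-1}e^{\theta\lambda^2/2-\lambda a}.\tag{2.9}$$
*If $\lambda^2h\le1$, then $\varpi:=\mathbb P(W_i\ge\lambda)$ satisfies $c\pi\le\varpi\le C\pi$.*

*Proof.* The left side of (2.8) is at most $\exp\{\theta\mu(e^{z/\sqrt\mu}-1-z/\sqrt\mu)\}$, and $\lambda^3/\sqrt\mu\to0$.

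For (2.9), use $\psi(2y)\le e^ye^{-|y|}$ and tilt by $e^{\lambda W_i(J)}$. Under the tilted law the count is binomial with variance at least $c\mu$, so its atoms are at most $C\mu^{-1/2}$. The tilted mean of $e^{-\lambda|W_i(J)-a|}$ is thus at most $C/\lambda$. Together with (2.8), this proves (2.9), and hence $\varpi\le C\pi$.

Stirling's formula shows that a bin count equals $k$ with probability at least $c\mu^{-1/2}\exp\{-(k-\mu)^2/(2\mu(1-h))\}$ for $|k-\mu|\le\mu^{0.6}$. Summing over $\lambda\le(k-\mu)/\sqrt\mu\le\lambda+1/\lambda$ gives $\varpi\ge c\pi$. □

#### 2.3.2. First step: any number of passes

Let $\mathcal E$ now be the event that $2\lambda|W_i(J)|\le1$ for all $i$ and all intervals $J$ with $h\#J\le\mu^{0.7}$. By Bernstein's inequality and (1.1),
$$\mathbb P(\mathcal E^c)\le2n^3e^{-c\mu^{0.2}}\le e^{-2\lambda^2}\le\pi.$$
On $\mathcal E$, the truncations in (2.7) are inactive for every partition supplied by Lemma 2.3. In particular, $W_i(J)\ge a$ then implies $\Psi_i\ge1/2$.

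For $0\le\theta\le1/2$ with $\theta n$ an integer, define
$$A_i(\theta)=\{W_i((0,\theta n])\ge\theta\lambda/4\},\qquad B_i(\theta)=\{W_i((\theta n,n])\ge(1-\theta/4)\lambda\}.$$
Their smoothings satisfy
$$\mathbb E\Psi_i^{A(\theta)}\le3e^{-\theta\lambda^2/32},\qquad \mathbb E\Psi_i^{B(\theta)}\le C\pi e^{-\theta\lambda^2/4}.\tag{2.10}$$
The first bound follows from $\psi(y)\le e^{y/8}$ and (2.8), and the second from (2.9). In both, the contribution of $\mathcal E^c$ is absorbed.

Apply Lemma 2.1 to the events $\{\hat\imath=i\}$, sum over $i$, and use Lemma 2.4(a). We get
$$\mathbb P(\mathcal E\cap B_{\hat\imath}(\theta))\le CpN\lambda^2\pi e^{-\theta\lambda^2/4}.\tag{2.11}$$
Taking $\theta=0$ proves (i) for $p\ge2$.

#### 2.3.3. Second step: one pass

The idea is that a one-pass procedure must attend to a bin early, before it can tell that the bin is promising.

We may assume $x=N\pi\le1/e$. By (2.11), we may also assume $\lambda^2>256\log(1/x)$. Set
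$$\theta_{-1}=0,\qquad\theta_k=\frac{2^k}{n}\Big\lceil\frac{32n\log(1/x)}{\lambda^2}\Big\rceil\quad(k\ge0),$$
and let $k_*$ be the last $k$ with $\theta_k\le1/2$. If $W_i\ge\lambda$, then $A_i(\theta_k)$ or $B_i(\theta_k)$ holds for each $k\le k_*$. Considering the first $k$ at which $B_i(\theta_k)$ fails, we find
$$\{W_i\ge\lambda\}\subset B_i(\theta_{k_*})\cup\bigcup_{k=0}^{k_*}\big(A_i(\theta_k)\cap B_i(\theta_{k-1})\big).\tag{2.12}$$
Since $\theta_{k_*}>1/4$, (2.11) gives $\mathbb P(\mathcal E\cap B_{\hat\imath}(\theta_{k_*}))\le Cx$.

Fix $k$, and take the partition of Lemma 2.3 with $m=\theta_kn=j_v$. This is permitted because $mh\ge\mu/\lambda^2\ge\mu^{0.9}$. Let $\Psi_i'$ and $\Psi_i$ smooth $A_i(\theta_k)$ and $B_i(\theta_{k-1})$, respectively. Let $\rho_i$ be the smaller of their stopping times. Then
$$\mathbb P\big(\mathcal E\cap A_{\hat\imath}(\theta_k)\cap B_{\hat\imath}(\theta_{k-1})\big)\le2\sum_i\mathbb E[\Psi_i';\hat\imath=i,\rho_i>v]+2\sum_i\mathbb E[\Psi_i;\rho_i\le v].$$

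The function $\Psi_i'$ depends only on the first $v$ blocks, which are never read again. Hence $\mathbb E[\Psi_i'\mid\mathcal F]=\mathbb E[\Psi_i'\mid\mathcal F_v]$, and the first sum is at most $2\mathbb E\Psi_1'$. By optional stopping at $\rho_i$, the second sum is at most $2e^2\,\mathbb E\Psi_1\sum_i\mathbb P(\rho_i\le v)$. Lemma 2.4(b) and (2.10) bound the probability by
$$Ce^{-\theta_k\lambda^2/32}+Cx\,\theta_k\lambda^2e^{-\theta_{k-1}\lambda^2/4}.$$

The first terms sum to at most $C\sum_kx^{2^k}\le Cx$. For $k=0$, the second term is at most $Cx\log(1/x)$. For $k\ge1$, the second terms sum to at most $Cx$, since $\theta_{k-1}=\theta_k/2$. By (2.12), $P_1(\lambda)\le Cx\log(e/x)$. □

### 2.4. Proof of Theorem 1.2 (ii)

All counters below stop at $\lceil2\mu\rceil$. This affects none of the comparisons with thresholds. Counting $N$ fresh bins in each pass gives, by Fact 2,
$$P_p(\lambda)\ge1-(1-\varpi)^{pN}.\tag{2.13}$$
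This proves the assertions when $x$ is bounded below or $\lambda$ is bounded above.

For the other cases we abandon unpromising bins, as in sequential search [11]. Let $\Gamma$ be a large constant and put $w=\lceil\Gamma n/\lambda^2\rceil/n$, so that $\Gamma\le w\lambda^2\le2\Gamma$. Let $L$ be an integer with $1\le L\le\lambda^2/(4\Gamma)$. Give each register its own $L$ bins, with ranks $1,\dots,L$. At time $kwn$, for $k=1,\dots,L$, the register acts as follows.

1. If it holds a bin $i$ of rank $k'<k$, it drops that bin unless $W_i((k'wn,kwn])\ge(k-k')w\lambda/2$.
2. If it is now free, it takes up its bin of rank $k$ and starts counting.

A rank and a count require at most $\mu^2$ states.

For a bin $i$ of rank $k$, define three increasing events.

- $H_i$ is the event $W_i((kwn,n])\ge(1-2kw)\lambda$.
- $E_i$ is the event that $W_i\ge\lambda$, that $H_i$ holds, and that bin $i$ passes all its tests, whether or not it is taken up.
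- $O_i$ is the event that some earlier bin of the same register passes its test at time $kwn$, whether or not it is held.

On $E_i\setminus O_i$, bin $i$ is held at the end of the pass. Put $\delta=2/\Gamma+2\sum_{r\ge1}e^{-r\Gamma/16}$. We claim that
$$\mathbb P(O_i)\le\delta,\qquad\mathbb P(H_i)\le C\pi e^{3\Gamma L},\qquad\mathbb P(E_i)\ge(1-\delta)\varpi.\tag{2.14}$$
The first bound follows from (2.8) with $z=\lambda/2$, and the second from (2.9).

For the third, condition on the total count of the bin. By monotonicity it suffices to take this count equal to $z_0=\lceil\mu+\lambda\sqrt\mu\rceil\le2\mu$. The count $X$ in $\theta n$ specified indices is then hypergeometric with mean $\theta z_0$. It satisfies $\operatorname{Var}X\le\mathbb EX$ and $\mathbb P(X\le\mathbb EX-a)\le e^{-a^2/(2\mathbb EX)}$; see [9]. A test over $rwn$ indices therefore fails with probability at most $e^{-rw\lambda^2/16}$. Failure of $H_i$ requires the count in $(0,kwn]$ to exceed its mean by $kw\lambda\sqrt\mu$. By Chebyshev's inequality, this has probability at most $2/\Gamma$. This proves (2.14).

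Fix $\Gamma$ so that $\delta\le1/8$.

*One pass.* For small $x$, take $L=\lfloor\log(1/x)/(6\Gamma)\rfloor$. This is admissible because $\log(1/x)\le\lambda^2$. Return a held bin for which $H_i$ occurs, if there is one. Over the $NL$ bins in use,
$$\sum_i\mathbb P(H_i)\le CLx^{1/2}\le1/4.$$
The output is $i$ whenever $E_i$ occurs and neither $O_i$ nor any other $H_{i'}$ occurs. By Fact 2,
$$\mathbb P(\hat\imath=i,\ W_i\ge\lambda)\ge(3/4-\delta)\,\mathbb P(E_i)\ge c\pi.$$
Summing over the bins gives $P_1(\lambda)\ge cx\log(1/x)$.

*Several passes.* Take $L=\lfloor\lambda^2/(4\Gamma)\rfloor$ and group the passes in pairs. The first pass of each pair runs the search on fresh bins. The second counts the retained bins in full. The procedure succeeds if any $E_i\setminus O_i$ occurs.

Let $Z$ be the number of these events that occur, and put $a=\sum_i\mathbb P(E_i)\ge cpN\lambda^2\pi$. Fact 2 gives $\mathbb EZ\ge(1-\delta)a$ and $\mathbb EZ^2\le\mathbb E(\sum_i\mathbf 1_{E_i})^2\le a+a^2$. Hence
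$$P_p(\lambda)\ge\mathbb P(Z>0)\ge(1-\delta)^2\frac a{1+a}.$$
This is at least $cR_p$, and at least $1/2$ when $a\ge2$. □

## 3. APPLICATIONS

Let $s_p(n,M)$ be the least number of bits with which a $p$-pass procedure returns a fullest one of the $M$ bins with probability at least $1/2$.

**Theorem 3.1.** *Suppose that $M\to\infty$, $n/M\ge(\log n)^{11}$ and $p\log M=o(M)$. Then*
$$s_1(n,M)\asymp M\log\frac nM,\qquad s_p(n,M)\asymp\frac{M\log(n/M)}{p\log M}\quad(p\ge2).$$

For example, when $n=M^2$, one pass needs order $M\log M$ bits, as many as the whole histogram. Two passes need only order $M$.

*Proof.* Choose $\lambda$ so that $M\pi$ equals a large absolute constant. Then $\lambda^2\sim2\log M$, and Fact 2 and Lemma 2.5 give $\mathbb P(\max_iW_i<\lambda)\le1/8$.

An $s$-bit procedure that finds a fullest bin with probability $1/2$ thus shows that $P_p(\lambda)\ge3/8$ for $N=\lceil s/(2\log_2\mu)\rceil$. Theorem 1.2(i) forces $N\ge cM$ if $p=1$, and $N\ge cM/(p\log M)$ otherwise. Both quantities tend to infinity, which gives the lower bounds.

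For $p=1$, count every bin. For $p\ge2$, use the paired passes of Section 2.4, with $\Gamma$ so large that $2\delta M\varpi\le1/8$. Then $O(M/(p\log M))$ registers suffice to assign every bin to a register. By (2.14) and Fact 2, the probability that some bin with $W_i\ge\lambda$ is not retained is at most $2\delta M\varpi$. The probability that any counter reaches its cap tends to zero. Returning the fullest retained bin therefore succeeds with probability at least $3/4-o(1)$. □

Our last result extends the upper bound in [6, Theorem 3.1(i)] to evaluation points chosen from the data. Let $X_1,X_2,\dots$ be independent with distribution function $G$, whose density $g$ is continuous and positive on a neighbourhood of a compact interval $[a,b]$. Let $\mathcal K$ be right-continuous, of bounded variation, and zero outside $(-1/2,1/2)$. Put
$$f_n(y)=\frac1{nh_n}\sum_{j\le n}\mathcal K\Big(\frac{y-X_j}{h_n}\Big).$$

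**Theorem 3.2.** *Assume (H1), (H2′) and (H3). Let nonempty sets $\widehat T_k\subset[a,b]$ be obtained from $X_1,\dots,X_{2^k}$ under the size and memory restrictions of Theorem 1.1. With $k=\lceil\log_2n\rceil$, almost surely*
$$\limsup_{n\to\infty}\Big(\frac{nh_n}{2\log N_n}\Big)^{1/2}\max_{y\in\widehat T_k}\frac{|f_n(y)-(\mathbb Ef_n)(y)|}{\sqrt{g(y)}}\le\Big(\int\mathcal K^2\Big)^{1/2}.$$

*Proof.* Take $X_j=G^{-1}(U_j)$, so that the procedures act on the $U_j$. Let $\Lambda$ bound $g$ near $[a,b]$. Apply Theorem 1.1 with bandwidth $a_n=2\Lambda h_n$ to the points $t=G(y)-\Lambda h_{2^k}$, $y\in\widehat T_k$. Uniformly in $y$ and $|v|\le1/2$,
$$G(y+vh_n)=t+a_n(c_0+c_1v+o(1))\in[t,t+a_n],$$
where $c_0=h_{2^k}/(2h_n)\in[1/4,1/2]$ and $c_1=g(y)/(2\Lambda)\le1/2$.

Integrate by parts and use the equicontinuity of $\mathcal S$. For some $f\in\mathcal S$ depending on $n$ and $y$,
$$\frac{n^{1/2}h_n\,(f_n(y)-(\mathbb Ef_n)(y))}{(2a_n\log N_n)^{1/2}}=\int_{-1/2}^{1/2}c_1\dot f(c_0+c_1v)\,\mathcal K(-v)\,dv+o(1),$$
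uniformly over $y\in\widehat T_k$. By Cauchy–Schwarz, the integral has modulus at most $(c_1\int\mathcal K^2)^{1/2}$. Since $a_nc_1=g(y)h_n$, the result follows. □
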